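# Sterile mosquito releases from outdated female counts: when backstepping control still leads to extinction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backstepping release law of Cristofaro and Rossi is studied when the count of fertilized females is outdated, while the density of sterile males is known exactly. On the reduced two-compartment model, the law leads to extinction under every time-varying delay, even an unbounded one, provided old counts are eventually discarded. Lyapunov stability, however, is lost beyond an explicit delay. On the complete four-compartment model, the law with tracking gain $\eta\in(\delta_F,\delta_s)$ can be tuned to give extinction under all such delays if and only if $\delta_F<\min\{a,\delta_M\}$ or $\eta/2\le a<\delta_M$. Here $a$ is the exit rate from the aquatic phase, and $\delta_F,\delta_M,\delta_s$ are the death rates of females, wild males and sterile males. When the criterion fails, each tuning is defeated by some schedule of counts with bounded gaps.

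## 1 Introduction

The sterile insect technique suppresses a mosquito population by flooding it with sterilized males, whose mates leave no offspring. Feedback laws under which the releases vanish together with the population have been obtained by backstepping [1, 2], by monotonicity arguments [3] and in linear form [4]. These results assume current measurements. The law of Cristofaro and Rossi [1] uses only the densities of sterile males and of fertilized females. The former can be computed from the log of releases. The latter must be estimated in the field, and the estimate is always out of date.

We ask how old the female count may be. The closest earlier work seems to be [5], where elimination is obtained from sparse periodic measurements in a model without an aquatic phase. Its sufficient condition ties the size of the releases to the measurement period. Delays of biological origin are studied in [6]. Here one fixed law has to cope with all delays, of which it knows nothing. Assuming that the sterile density is known and that old counts are eventually discarded, we prove the following.

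- On the reduced model, no delay prevents extinction or slows the asymptotic decay of the females below the design rate (Theorem 1). The origin is nevertheless unstable for constant delays above an explicit threshold (Theorem 2).
- On the complete model, a tuning that works for all delays exists exactly when females are the longest-lived wild stage, or when the aquatic phase outlasts the wild males and $\eta\le2a$ (Theorem 3). Otherwise, suitably timed counts defeat every law in a class that contains the backstepping laws and the proportional laws of arbitrarily high gain.

The second condition gives a design rule, since $2a$ can lie inside the range of gains allowed in [1]. It does so for the parameters simulated there.

Section 2 recalls the models and the controller. Sections 3 and 4 treat the reduced and the complete model, Section 5 evaluates the thresholds on an example, and Section 6 discusses the limits of the results.

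## 2 Mosquito population and measurement modeling

Let $E,M,F,M_s$ be the densities of the aquatic phase, wild males, fertilized females and sterile males. The model of [1], which comes from [7, 8], is

$$
\begin{aligned}
\dot E&=\beta_EF(1-E/k)-(\nu_E+\delta_E)E, &\dot M&=(1-\nu)\nu_EE-\delta_MM,\\
\dot F&=\nu\nu_EE\frac{M}{M+\gamma_sM_s}-\delta_FF, &\dot M_s&=u-\delta_sM_s .
\end{aligned}
$$

Time is in days, $u\ge0$ is the release rate, and the parameters are positive:

- $\beta_E$ and $\nu_E$ are the rates of oviposition and hatching, and $\delta_E,\delta_M,\delta_F,\delta_s$ are death rates;
- $\nu<1$ is the fraction of females at emergence;
- $k$ is the aquatic capacity and $\gamma_s$ is the competitiveness of sterile males.

We set $a:=\nu_E+\delta_E$.

**Assumption 1.** $R_0:=\nu\beta_E\nu_E/(a\delta_F)>1$ and $\delta_s>\delta_F$.

From now on $E,M,F$ are measured in the units $k$, $(1-\nu)\nu_Ek/\delta_M$ and $ak/\beta_E$. Both $M_s$ and $u$ are divided by $(1-\nu)\nu_Ek/(\gamma_s\delta_M)$, and the rescaled $M_s$ is called $S$. With $p:=M/(M+S)$, the **complete model** becomes

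$$
\dot E=a\big(F(1-E)-E\big),\quad \dot M=\delta_M(E-M),\quad \dot F=\delta_F(R_0Ep-F),\quad \dot S=u-\delta_sS. \tag{1}
$$

Without releases it has the equilibrium $F=\bar F:=R_0-1$, $E=M=\bar E:=1-1/R_0$. Setting $E=M=F/(1+F)$ gives the **reduced model**

$$
\dot F=F\,r(F,S),\quad \dot S=u-\delta_sS,\qquad r(F,S):=\frac{\delta_FR_0F}{(1+F)(F+(1+F)S)}-\delta_F. \tag{2}
$$

Define
$$
r_0(\theta):=\frac{\delta_FR_0}{1+\theta}-\delta_F,\qquad S_J(F):=\frac{F(J-F)}{(1+F)^2},\qquad S_c:=S_{\bar F}.
$$
For $F>0$, the function $r(F,S)$ decreases in $S$ and has the sign of $S_c(F)-S$. Moreover $r_0(\bar F)=0$, and
$$
r(F,S)\le r_0(S/F),\qquad r(F,S_J(F))=r_0(J)\quad(0<F\le J). \tag{3}
$$

The backstepping law of [1, Theorem 2] has parameters $\eta\in(\delta_F,\delta_s)$, $\varrho>0$ and $\bar F<F_2<\hat F$. Its design decay rate for $F$ is $\delta_F-\epsilon$, where $\epsilon:=\delta_FR_0/(1+\hat F)$. When fed with a female count $y\le F_2$, it reads $u=(\delta_s-\eta)S+h^\star(y,S)$ with
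$$
h^\star(y,S):=\eta S_{\hat F}(y)+\varrho\,\frac{y^2(1+y)}{y+(1+y)S}+\mathrm{cut}_2\big(S_{\hat F}'(y),\,y\,r(y,S)\big). \tag{4}
$$
Here $\mathrm{cut}_2(v,w)$ equals $0$ if $v<0<w$ and $vw$ otherwise, and a positive constant has been absorbed into $\varrho$. For $y>F_2$ the law is multiplied by a cut-off and remains non-negative.

All solutions considered below are *positive*: they are locally absolutely continuous on $[0,\infty)$, with positive wild components and $S\ge0$.

**Definition 1.** A locally bounded measurable function $y\ge0$ is a *record* of $F$ if, for some $\tau(t)\ge0$ with $t-\tau(t)\to\infty$ and for all large $t$,
$$
\min_{[t-\tau(t),t]}F\le y(t)\le\max_{[t-\tau(t),t]}F. \tag{5}
$$
A law $u(y,S)$ is *delay-proof* for a model if every solution driven by $u(y(t),S(t))$, with $y$ a record of its component $F$, tends to the origin.

Records include constant and variable delays, moving averages, and counts that are held until the next one arrives.

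## 3 Backstepping control with outdated counts: reduced model

We first isolate the properties of (4) that matter.

**Definition 2.** A continuous law $u(y,S)\ge0$ is *admissible with gain* $\eta\in(\delta_F,\delta_s]$ if there are $J>\bar F$ and $c,L>0$ with the following property. On $(0,J]\times[0,\infty)$, the function $h:=u-(\delta_s-\eta)S$ is locally Lipschitz and satisfies
$$
0\le h(y,S)\le Ly,\qquad h(y,S)\ge\eta S+cy\ \text{ whenever } S\le S_J(y). \tag{6}
$$

Under such a law, $\dot S=-\eta S+h(y,S)$ for $0<y\le J$. An example is the proportional law $h=\kappa y$ with $\kappa>\eta\bar F$. For $\eta=\delta_s$ it does not use $S$ at all.

**Lemma 1.** *The backstepping law is admissible, with any $J>\bar F$ close enough to $\bar F$. It satisfies $h^\star\ge(\eta-\delta_F)S_{\hat F}(y)$. As $y\to0$, one has $h^\star/h_0\to1$ uniformly in $S\ge0$, where*
$$
h_0(y,S):=\hat F(\eta-\delta_F)\,y+(\hat F\delta_FR_0+\varrho)\frac{y^2}{y+S}.
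$$

*Proof.* Since $S_{\hat F}(y)/y$ decreases on $(0,\hat F]$, we have $yS_{\hat F}'\le S_{\hat F}$ there, as in [1, Lemma 1]. The last term of (4) is therefore at least $S_{\hat F}\,r$ when $r<0$, and it is non-negative when $r\ge0$. Hence
$$h^\star\ge\big(\eta+\min\{r(y,S),0\}\big)S_{\hat F}(y)\ge(\eta-\delta_F)S_{\hat F}(y).$$
The bound $h^\star\le Ly$ holds because $r$ is bounded. If $\bar F<J\le F_2$ and $S\le S_J(y)$, then $r(y,S)\ge r_0(J)$ by (3), so
$$h^\star-\eta S\ge\frac{y}{(1+y)^2}\Big(\eta(\hat F-J)+r_0(J)\hat F\Big).$$
The bracket is positive for $J$ near $\bar F$.

For small $y$ the cut is inactive. Then $h^\star$ is the sum of $\eta S_{\hat F}-\delta_FyS_{\hat F}'$, of $yS'_{\hat F}\,(r+\delta_F)$ and of the term containing $\varrho$. Each is $1+O(y)$ times the corresponding positive term of $h_0$. ∎

The next lemma is the main tool. It recalls Razumikhin's method [9], with the running minimum in place of the running maximum: when a population is at a record low, an old count can only overestimate it.

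**Lemma 2.** *Let $W>0$ and $S\ge0$ be locally absolutely continuous, with $W$ bounded. Let $0<N<N'$ and $c>0$. Suppose that, for each large $T$ and with $w(t):=\min_{[T,t]}W$, the following hold for almost every sufficiently large $t$:*

1. *$\dot S\ge cw$ if $S\le N'w$;*
2. *$\dot W\le0$ if $S>NW$.*

*Then $S>NW$ for all large $t$.*

*Proof.* Let $\ell:=\liminf W$. We can choose $T$ so that $\liminf W/w<N'/N$. Indeed, if $\ell=0$ then $W=w$ at arbitrarily large times, and if $\ell>0$ it suffices that $\inf_{t\ge T}W>\ell N/N'$.

Since $w$ is non-increasing, condition 1 gives $(S/w)'\ge c$ wherever $S/w\le N'$. Thus $S\ge N'w$ eventually. Pick a later time $t_1$ at which $W/w<N'/N$. As long as this inequality persists, we have $S>NW$, so $W$ does not increase. Neither does $W/w=\max\{1,W/w(t_1)\}$. The inequality therefore persists forever. ∎

**Theorem 1.** *Every admissible law is delay-proof for the reduced model (2), and $F$ eventually decreases exponentially. For the backstepping law, every solution with every record satisfies*
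$$\limsup_{t\to\infty}\dot F/F\le-(\delta_F-\epsilon).$$

*Proof.* Since $r(F,S)\le r_0(F)$, we have $\limsup F\le\bar F$. Fix $J_1\in(\bar F,J)$. Then $y\le J_1$ for large $t$.

We first show that $\ell:=\liminf F$ is zero. Suppose not, and let $\xi$ minimize $S_J$ on $I:=[\ell,\limsup F]$. Choose $\sigma$ with $S_c(\xi)<\sigma<S_J(\xi)$. By (5), $y(t)$ approaches $I$, so eventually $S_J(y)>\sigma$ and $y\ge\ell/2$. By (6), $\dot S\ge c\ell/2$ whenever $S\le\sigma$, and so $S\ge\sigma$ eventually. As $r(\xi,\sigma)<0$, there is $d>0$ such that, for large $t$, $\dot F\le-d$ whenever $|F-\xi|\le d$. Because $\xi\in I$, the function $F$ enters this band at some large time. It then falls below $\xi-d$ and stays there, contradicting $\xi\in I$.

Now apply Lemma 2 with $W=F$ and $\bar F<N<N'<J$. Here $w\to0$, and $w\le y\le J_1$ for large $t$. We have $S_J(y)\ge N'y$ on some interval $(0,y_0]$, and $S_J$ has a positive minimum on $[y_0,J_1]$. Thus $S_J(y)\ge N'w$ for large $t$, and (6) gives condition 1. Condition 2 follows from (3). Hence $\dot F\le r_0(N)F$ eventually, with $r_0(N)<0$. Then $y\to0$, and $S\to0$ because $\dot S\le-\eta S+Ly$.

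For the backstepping law, put $\theta:=S/F$ and fix $\gamma\in(0,1)$. The function $h_0$ is homogeneous of degree one and increasing in $y$. By Lemma 1 and (3), if $y$ is small and $y\ge\zeta F$, then
$$
\dot\theta=\frac{h^\star}{F}-(\eta+r(F,S))\theta\ \ge\ (1-\gamma)h_0(\zeta,\theta)-(\eta+r_0(\theta))\theta. \tag{7}
$$
Since $F$ eventually decreases, we may take $\zeta=1$ for large $t$. We also have
$$h_0(1,\theta)\ge\hat F(\eta+r_0(\theta)),\qquad \eta+r_0(\theta)\ge\eta-\delta_F>0. \tag{8}$$
Thus $\liminf\theta\ge(1-\gamma)\hat F$. Letting $\gamma\to0$ and using (3) gives $\limsup\dot F/F\le r_0(\hat F)=\epsilon-\delta_F$. ∎

If $\tau(t)$ is bounded, then $y$, $S$ and $u$ also decay exponentially, so the total release is finite.

Stability behaves differently. For $\theta\in(0,\bar F]$, let $\zeta(\theta)$ be the positive root of
$$h_0(\zeta,\theta)=(\eta+r_0(\theta))\theta,$$
which reduces to a quadratic equation. By (8), $\zeta(\theta)<1$. Set
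$$
\tau^\star:=\min_{0<\theta<\bar F}\frac{-\log\zeta(\theta)}{r_0(\theta)}. \tag{9}
$$
The quotient diverges at both endpoints, so $0<\tau^\star<\infty$. For a constant $\tau$, initial data consist of $S(0)$ and a continuous positive history of $F$. Their size is $D:=S(0)+\max_{[-\tau,0]}F$.

**Theorem 2.** *Consider (2) under the backstepping law.*

1. *If $\tau<\tau^\star$, there are $C,\lambda,D_0>0$ such that $F(t)+S(t)\le CDe^{-\lambda t}$ whenever $D\le D_0$ and (5) holds for all $t\ge0$ with $\tau(t)\equiv\tau$.*
2. *If $\tau>\tau^\star$ and $y(t)=F(t-\tau)$, the origin is unstable, although it attracts every positive solution.*

*Proof.* Let $\Phi(\theta):=h_0(e^{-\tau r_0(\theta)},\theta)-(\eta+r_0(\theta))\theta$.

If $\tau<\tau^\star$, then $\Phi>0$ on $[0,\bar F]$. By uniform continuity there are $d,\gamma>0$ such that the right-hand side of (7) is at least $d$ whenever
$$\theta_0\in[0,\bar F],\qquad\theta\in[\theta_0,\theta_0+d],\qquad\zeta=e^{-\tau r_0(\theta_0)}.$$
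We argue as long as $F$ stays small enough for (7) to apply. Suppose $\theta\ge\theta_0$ from time $t_0$ on, with $\theta_0\le\bar F$. Then $\dot F\le r_0(\theta_0)F$, so $y\ge e^{-\tau r_0(\theta_0)}F$ from $t_0+\tau$ on. By (7), $\theta\ge\theta_0+d$ from $t_0+\tau+1$ on.

Starting from $\theta_0=t_0=0$, we get $\theta\ge jd>\bar F$ after $j:=\lfloor\bar F/d\rfloor+1$ steps. Before that, $\dot F\le r_0(0)F$. Hence $F(t)\le CF(0)e^{r_0(jd)t}$ with $r_0(jd)<0$, which keeps $F$ small if $D$ is small. The bound on $S$ follows from $\dot S\le-\eta S+Ly$.

If $\tau>\tau^\star$, then $\Phi(\theta_1)<0$ for some $\theta_1\in(0,\bar F)$. Choose $g\in(0,r_0(\theta_1))$ and $\gamma>0$ with
$$(1+\gamma)h_0(e^{-g\tau},\theta_1)<(\eta+g)\theta_1.$$
Choose $y_0>0$ such that $h^\star\le(1+\gamma)h_0$ for $y\le y_0$, and $r(F,\theta_1F)\ge g$ for $F\le y_0$. Take $S(0)=0$ and the history $F(t)=F_0e^{gt}$ with $F_0<y_0$. While $F\le y_0$ and $\theta\le\theta_1$, we have $\dot F\ge gF$ and $y\le e^{-g\tau}F$. At a first time with $\theta=\theta_1$, the identity in (7) would give $\dot\theta<0$, which is impossible. So $F$ reaches $y_0$, however small $F_0$ is. Attractivity follows from Theorem 1. ∎

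## 4 Backstepping control with outdated counts: complete model

In (1), a low female count may conceal a much larger stock of eggs or males. Whether this is harmful is decided by the condition
$$
\delta_F<\min\{a,\delta_M\}\qquad\text{or}\qquad \eta/2\le a<\delta_M. \tag{10}
$$
We start with bounds that do not depend on the releases.

**Lemma 3.** *There is $C_0\ge1$, depending only on the model parameters, such that every solution of (1) with $u\ge0$ satisfies $\limsup F\le\bar F$ and, after a time depending only on its initial state,*
$$E<1,\qquad F\le C_0E,\qquad E\le C_0M,\qquad Ep\le C_0F.$$
*After that time one also has $M\le C_0E$ if $a<\delta_M$, and $E,M\le C_0F$ if $\delta_F<\min\{a,\delta_M\}$.*

*Proof.* While $E\ge1$ we have $\dot E\le-aE$. Once $E\le1$, the pair $(E,F)$ is dominated by a solution of the cooperative planar system with $p=1$, which tends to $(\bar E,\bar F)$. Thus $\limsup F\le\bar F$, and eventually $1-E\ge1/(2R_0)$.

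The ratio $q:=F/E$ obeys
$$\dot q=\delta_FR_0\,p+(a-\delta_F)q-a(1-E)q^2, \tag{11}$$
so it is eventually bounded by a constant. So is $v:=E/M$, because $\dot v\le v(aq+\delta_M-\delta_Mv)$. Since $\dot S\ge-\delta_sS$, the logarithmic derivative of $Ep$ is at most $aq+\delta_Mv+\delta_s\le C$. Hence
$$\Big(\frac F{Ep}\Big)'\ge\delta_FR_0-(\delta_F+C)\frac F{Ep},$$
which bounds $F/(Ep)$ from below. The remaining claims follow from
$$
\Big(\frac ME\Big)'\le\delta_M-(\delta_M-a)\frac ME,\quad
\Big(\frac EF\Big)'\le a-(a-\delta_F)\frac EF,\quad
\Big(\frac MF\Big)'\le\delta_M\frac EF-(\delta_M-\delta_F)\frac MF.
$$
Since $p\le1$ in (11), none of these comparisons depends on $u$. ∎

### 4.1 Extinction when the criterion holds

**Proposition 1.** *Assume (10). There is $\kappa>0$, depending only on the model parameters, such that every admissible law with gain $\eta$ and with $h\ge\kappa y$ for $y\le J$ is delay-proof for (1). The wild components decay exponentially.*

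*Proof.* We work at times so large that Lemma 3 applies and $y\le J$. We construct a function $W$ and constants $N,C_1$ such that $F\le W\le C_1F$ and
$$S>NW\quad\Longrightarrow\quad R_0p\le\tfrac12\ \text{ and }\ \dot W\le0\ \text{ a.e.} \tag{12}$$

If $\delta_F<\min\{a,\delta_M\}$, take $W=F$ and $N=2R_0C_0^2$. Then $S>NF$ gives $R_0p\le1/(2C_0)$ and $R_0Ep\le F/2$, which proves (12).

If $\eta/2\le a<\delta_M$, take
$$A:=4R_0C_0,\qquad Z:=\frac{AE^2}{S+2AE},\qquad W:=\max\{F,Z\},\qquad N:=8A.$$
Since $Ep\ge E^2/(E+C_0S)$, we have $Z\le AC_0Ep\le AC_0^2F$. Suppose $S>NW$. Then $S(S+2AE)>8A^2E^2$, that is, $S>2AE$. Using $p\le C_0E/S$, we obtain
$$R_0p\le\tfrac18,\qquad R_0Ep\le\frac{AE^2}{4S}\le\frac Z2 .$$
Where $W=F$, this gives $\dot F\le0$. Where $W=Z$, put $\omega:=Z/E\le1/2$. Then $q\le\omega$, so $\dot E/E\le-a(1-\omega)$. Also $\dot S\ge-\eta S$ and $S/(S+2AE)=1-2\omega$. Therefore
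$$
\frac{\dot Z}{Z}=2(1-\omega)\frac{\dot E}{E}-\frac{\dot S}{S+2AE}\le-2a(1-\omega)^2+\eta(1-2\omega)\le-2a\omega^2,
$$
where the last step uses $\eta\le2a$. This proves (12).

In the notation of Lemma 2, (5) gives $y\ge w/C_1$ for large $t$. With $N':=2N$ and $\kappa:=3\delta_sNC_1$, we get $\dot S\ge\delta_sNw$ whenever $S\le N'w$. Lemma 2 and (12) yield $R_0p\le1/2$ eventually. As in [3, 5], the pair $(E,F)$ is then dominated by a solution of the stable cooperative system $\dot E=a(F-E)$, $\dot F=\delta_F(E/2-F)$. So $E,F,M$ decay exponentially, and then $y\to0$ and $S\to0$. ∎

**Remark 1.** Condition (10) is needed only because one law must handle all delays. If $\tau(t)\le\tau$, then Lemma 3 gives $\dot F\le CF$ and $y\ge e^{-C\tau}F$ for large $t$. For $h\ge\kappa y$ it follows that $(S/F)'\ge\kappa e^{-C\tau}-(\eta+C)S/F$. If $\kappa$ is large in terms of $\tau$, then eventually $S\ge4R_0^2C_0F$, and
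$$(R_0Ep)^2\le R_0^2\,C_0F\,\frac{EM}{S}\le\frac{EM}4.$$
Thus $\dot F\le\delta_F\big((E+M)/4-F\big)$, and linear comparison gives extinction.

### 4.2 Recurrent outbreaks when the criterion fails

The negation of (10) splits into two cases. In each we introduce a density $n$ and a rate $\lambda$:

- **Case I:** $a<\delta_M$, $a\le\delta_F$ and $\eta>2a$. Put $n:=\min\{E,M\}$ and $\lambda:=a$.
- **Case II:** $\delta_M\le\min\{a,\delta_F\}$. Put $n:=M$ and $\lambda:=\delta_M$.

In both cases $\lambda<\eta$, $n\le M$, and $\dot n\ge-\lambda n$ a.e. as long as $E\le1$.

Fix an admissible law. A *schedule* is a sequence $0=t_0<t_1<\dots$ of counting times, with $y=F(t_i)$ on $[t_i,t_{i+1})$. The choice $t_i=i$ is called *daily counting*. Write $x=(E,M,F)$. Every schedule leaves invariant the set
$$X:=(0,\bar E]^2\times(0,\bar F]\times[0,L\bar F/\eta].$$

**Proposition 2.** *Suppose that (10) fails and that daily counting drives every state of $X$ to the origin. For each $F_1\in(0,\bar F)$ and each initial state in $X$, there is a schedule, whose gaps take finitely many values, along which $\liminf F>0$ and $F>F_1$ at arbitrarily large times.*

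The schedule has three phases. A long pause lets the population collapse. Daily counts then let the sterile males decay. Finally a very low count is held while the population recovers.

We use the monotone structure of the model, as in [7]. For $E\le1$ the equations for $x$ are cooperative and non-increasing in $S$, so the comparison principle applies. Let
$$x[\phi]:=\Big(\frac{\phi}{1+\phi},\frac{\phi}{1+\phi},\phi\Big).$$
For constant $S=\sigma>0$, the vector field at $x[\phi]$ is $(0,0,\phi\,r(\phi,\sigma))$. In a cooperative system, a bounded solution starting where the vector field has one sign is monotone and converges to an equilibrium [10, Chapter 3]. Here the equilibria are $0$ and the points $x[\phi']$ with $S_c(\phi')=\sigma$.

Let $U$ be the set of states in $X$ with $x>x[F_1]$ in every component. Comparison gives two facts.

- **(M1)** If $x\ge x[\phi]$ at some time, with $0<\phi<F_1$, and $S\le\sigma<\min_{[\phi,F_1]}S_c$ afterwards, then the state is eventually in $U$.
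- **(M2)** If $x\le x[\phi]$ at some time, and $S\ge\sigma>\max_{[0,\phi]}S_c$ afterwards, then $x\to0$.

Fix $\gamma\in(0,\bar E)$ so small that $(1-\gamma)R_0>1+\gamma$ and that $S_c$ increases on $[0,2R_0\gamma]$.

**Lemma 4.** *There are $\sigma_0,c_0\in(0,1)$ such that a solution in $X$ is eventually in $U$ in each of these situations.*

1. *$E\ge\gamma$ at some time, and $S\le\sigma_0$ from then on.*
2. *At some time $S\le c_0n$, $y\le c_0n$ and $y\le E+F$, and $y$ is held from then on.*

*Proof.* Take the time in question to be $0$.

In the first situation $E\ge\gamma e^{-2a}$ on $[0,2]$. If $S\le1$, this bounds $M$ and $p$ from below on $[1,2]$. Hence $x(2)\ge x[\phi]$ for some $\phi\in(0,F_1)$ independent of the solution. Choose $\sigma_0<\min_{[\phi,F_1]}S_c$ and apply (M1).

In the second situation,
$$S(t)\le S(0)e^{-\eta t}+Ly/\eta\le c_0n(t)+Ly/\eta. \tag{13}$$
Require $c_0(1+L/\eta)\le\sigma_0$, so that $S\le\sigma_0$. By the first part, it is enough to rule out that $E<\gamma$ forever. Suppose this happens. As long as $S\le\gamma M$, the vector $x$ dominates the solution, with the same initial value, of
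$$\dot E=a\big((1-\gamma)F-E\big),\qquad\dot M=\delta_M(E-M),\qquad\dot F=\delta_F\Big(\frac{R_0E}{1+\gamma}-F\Big).$$
The $(E,F)$ block is cooperative, irreducible and unstable. Since $E(0)+F(0)\ge y$, we get $M(t)\ge y\psi(t)$ for a function $\psi\to\infty$ independent of the data.

Choose $T$ with $\psi\ge3L/(\gamma\eta)$ on $[T,\infty)$. On $[0,T]$ we have $y\le c_0e^{\lambda T}M(t)$. Require also $c_0\le\gamma/3$ and $c_0e^{\lambda T}L/\eta\le\gamma/3$. Then (13) gives $S\le2\gamma M/3$ at time $0$ and for as long as $S\le\gamma M$. So the latter inequality never fails, and $M\to\infty$, which is absurd. ∎

**Lemma 5.** *Under the assumptions of Proposition 2, from each state of $X$ one can make finitely many counts so that, if the last is held forever, either the state is eventually in $U$, or $x\to0$ and $\liminf S>0$.*

*Proof.* Count daily until $S\le\sigma_0$ and $LF/\eta\le\sigma_0$ at a counting time, and hold that count. Then $S\le\sigma_0$ forever. Since $S$ solves a scalar autonomous equation, $S\to S_\infty$ and $\dot S\to0$. By (6), $S_\infty>0$.

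If $E\ge\gamma$ at some time, Lemma 4 applies. Otherwise $\xi:=\limsup F\le R_0\gamma$, and the upper limits of $E$ and $M$ are at most $\xi/(1+\xi)$. If $\xi=0$ we are done.

If $\xi>0$, the equation for $F$ gives $r(\xi,S_\infty)\ge0$, that is, $S_\infty\le S_c(\xi)$. Choose $\phi\in(\xi,2R_0\gamma)$ and $\sigma$ with $S_c(\phi)<\sigma<S_J(\xi)$. Take a time $t'$ such that $F(t')\ge\xi/2$ and $S_J(F(t'))>\sigma$, and so large that
$$x\le x[\phi],\qquad S\le\sigma,\qquad\dot S\le c\xi/2\qquad\text{on }[t',\infty).$$
Make one more count at $t'$, hold it, and call the new solution $(\tilde x,\tilde S)$. By (6),
$$\tilde S(t)\ge\min\{S(t')+c\xi(t-t')/2,\ \sigma\}\ge S(t).$$
Hence $\tilde x\le x\le x[\phi]$, and $\tilde S\ge\sigma$ eventually. By (M2), $\tilde x\to0$. ∎

*Proof of Proposition 2.* We first show that every state of $X$ is led into $U$ by finitely many holds of positive, finite length. We may assume the second alternative of Lemma 5, in which $p\to0$ and $z:=n/S\to0$. End that hold at a late time, relabeled $0$, after which the bounds of Lemma 3 are valid, and resume daily counting. Below, $C$ denotes constants that do not depend on how late this time is, nor on the number $z_1$.

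Under daily counting $y\le e^{\delta_F}F$. With $\alpha:=(\eta-\lambda)/2$ and $c_1:=\alpha e^{-\delta_F}/L$, it follows from (6) that
$$\dot z\ge\alpha z\qquad\text{as long as }F\le c_1S. \tag{14}$$

*Case I.* Lemma 3 gives $E,M\le C_0n$, so $p\le C_0z$. On $X$, equation (11) gives
$$\dot q\le\delta_FR_0\,p-aq^2/R_0.$$
Thus $q\to0$ during the long hold. Given a small $z_1>0$, we may therefore assume $q(0),z(0)<z_1$. While $z\le z_1$ and $F\le c_1S$, (14) yields
$$q(t)\le q(0)+C\int_0^tz\le Cz_1,\qquad \frac FS=q\,\frac ES\le Cz_1^2<c_1 .$$
So $z$ reaches $z_1$ at some time $t'$. Count at $t'$ and hold the value, which satisfies $y\le Cz_1n(t')$.

Define $T$ by $e^{(\eta-a)T}=2/(c_0z_1)$. Since $n(t'+T)\ge e^{-aT}n(t')$, at time $t'+T$ we have
$$
\frac yn\le Cz_1e^{aT}\le C\,z_1^{\frac{\eta-2a}{\eta-a}},\qquad \frac Sn\le\frac{c_0}{2}+\frac L\eta\,\frac yn .
$$
The exponent is positive because $\eta>2a$. As $n\le E$, the second part of Lemma 4 applies for small $z_1$, and the hold leads into $U$.

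*Case II.* Now $z=M/S$ and $F/S\le C_0^2z$. Let $t'$ be the first time at which $z=1/c_0$ or $F=c_1S$. It is finite by (14). Since $z(t')\ge\min\{1/c_0,c_1/C_0^2\}$ and $\dot z\le(\delta_MC_0+\eta)z$, we have $t'\to\infty$ as $z(0)\to0$.

On $[0,t']$, (14) gives $p\le z\le c_0^{-1}e^{-\alpha(t'-t)}$. Put
$$b(t):=1+a(t'-t),\qquad V:=e^{\delta_Mt}(E+bF).$$
Using $\delta_M\le\min\{a,\delta_F\}$, we find $\dot V\le\delta_FR_0\,bp\,V$. As $\int_0^{t'}bp\le C$, it follows that
$$e^{\delta_Mt'}F(t')\le V(t')\le CV(t)\le C\,b(t)\,e^{\delta_Mt}E(t),$$
where the last step uses $F\le C_0E$. Consequently
$$M(t')\ge\delta_M\int_0^{t'}e^{-\delta_M(t'-t)}E(t)\,dt\ge\frac{\log(1+at')}{C}\,F(t').$$
If $z(0)$ is small enough, then $F<c_0\min\{1,c_1\}M$ at time $t'$. Since $c_0M\le S$ there, $F<c_1S$. By the definition of $t'$, this forces $S=c_0M$. Count at $t'$ and hold the value. The second part of Lemma 4 again leads into $U$.

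It remains to make the construction uniform. The set $U$ is open in $X$, and its closure is a compact subset of $X$. For a fixed finite list of hold lengths, the final state depends continuously on the initial state. Hence finitely many lists suffice to lead every point of $\overline U$ into $U$. We lead the initial state into $U$ and then concatenate these lists. The gaps take finitely many values, and $F>F_1$ at bounded intervals. Since $\dot F\ge-\delta_FF$, we also get $\liminf F>0$. ∎

The two propositions combine into the main result.

**Theorem 3.** *Let $\eta\in(\delta_F,\delta_s]$. The complete model (1) has a delay-proof admissible law with gain $\eta$ if and only if*
$$\delta_F<\min\{\nu_E+\delta_E,\ \delta_M\}\qquad\text{or}\qquad\frac\eta2\le\nu_E+\delta_E<\delta_M .$$
*If this holds and $\eta<\delta_s$, the backstepping law is delay-proof for all sufficiently small $\epsilon$ and all $\varrho>0$. If it fails, then for each admissible law with gain $\eta$ there is a schedule with bounded gaps under which some solution does not tend to the origin.*

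*Proof.* Assume (10). Proposition 1 applies to $h=\kappa y$ with $\kappa$ large. For the backstepping law, Lemma 1 with $J\le R_0<\hat F$ gives
$$h^\star\ge\frac{(\eta-\delta_F)(\hat F-R_0)}{(1+R_0)^2}\,y\qquad(y\le J).$$
Proposition 1 applies once $\hat F$ is large, that is, once $\epsilon$ is small.

If (10) fails, then either daily counting already fails for some state of $X$, or Proposition 2 applies. A schedule with bounded gaps defines a record, so the law is not delay-proof. ∎

By Remark 1, daily counting does succeed for the backstepping law with small $\epsilon$. When (10) fails, that same law therefore admits recurrent outbreaks that come arbitrarily close to the natural level $\bar F$.

## 5 Numerical example

The values in [1, Table 1] give
$$a=0.035,\quad\delta_F=0.04,\quad\delta_M=0.1,\quad\delta_s=0.12,\quad R_0=17.5.$$
Take $\eta=0.1$ and $\epsilon=0.01$ as in [1], and compute $\hat F=69$ from $\epsilon$. The rescaled $\varrho$ is about $10^{-4}$, so
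$$h_0(y,S)\approx4.14\,y+48.3\,\frac{y^2}{y+S}.$$
Evaluating (9) gives $\tau^\star\approx7.5$ days. On the reduced model, a count that is two weeks old thus makes the origin unstable, yet the population still goes extinct.

On the complete model $a<\delta_F<\delta_M$, so (10) reduces to $\eta\le0.07$. This threshold splits the allowed interval $(0.04,0.12)$. With $\eta=0.1$, no choice of $\epsilon$ and $\varrho$ is delay-proof. With $0.04<\eta\le0.07$, every sufficiently small $\epsilon$ is. For the faster hatching rate $\nu_E=0.05$ used in [4], one has $a=0.08$, and (10) holds for every allowed $\eta$.

## 6 Conclusions and discussion

On the reduced model, outdated female counts can destroy stability but cannot prevent extinction. Theorem 3 determines when a suitable tuning carries this extinction guarantee over to the complete model.

The factor $2$ in (10) has a biological reading. When sterile males dominate, fertilized females are recruited at a rate proportional to $EM/S$. If the aquatic phase is the slowest stage, the numerator decays at a rate close to $2a$. A sterile stock that decays faster lets recruitment rise while eggs and males are still declining, so an old count becomes an underestimate.

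Several points are not settled. The schedules of Proposition 2 are irregular and depend on the law and the initial state, and we have not estimated their longest gap. We do not claim that (10) is necessary if only constant delays or equally spaced counts are allowed. The gain in Proposition 1 is not optimized, and Theorem 2 leaves out the case $\tau=\tau^\star$. Errors in the knowledge of $S$ have not been considered.
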